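# Investing and Stopping to Second Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the value of an optimal stopping problem for Brownian motion, absorbed at the ends of a bounded interval, whose reward depends on the current level and on both running extremes. Dümbgen and Rogers derived this problem from a model of a hedge fund manager, and approximated it by a random walk with first-order error. We give an explicit recursion which, at cost $O(N^3)$, has error $O(N^{-2})$ for every Lipschitz semiconvex reward. For a general continuous reward, the second modulus of smoothness takes the place of the modulus of continuity, up to a term of order $N^{-2}$. No deterministic method based on values of the reward has a better worst-case rate over Lipschitz semiconvex rewards.

## 1 Introduction.

A fund manager whose investors come and go is paid according to the path which the fund has taken. In the model of Dümbgen and Rogers [5], the fees depend on that path only through its lowest, final and highest levels, and the manager's problem is equivalent to an optimal stopping problem for Brownian motion.

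To solve it, they replace the Brownian motion by a random walk with step $h$. If the reward has modulus of continuity $\psi$, this changes the value by at most $\psi(h\sqrt3)$ [5, Lemma 2]. For computation the walk is absorbed at the ends of an interval, which leaves about $h^{-3}$ states. The error can be of order $h$ even for a linear reward, so an accuracy of $\epsilon$ takes about $\epsilon^{-3}$ states.

We shall show that for the absorbed problem $O(\epsilon^{-3/2})$ operations suffice when the reward is Lipschitz and semiconvex, and that this exponent is optimal among deterministic methods. Semiconvexity allows convex kinks, such as the one created by a performance fee. We assume nothing about the shape of the stopping region, and the reward need not be monotone in the extremes.

The random walk is modified in three ways. An extreme which the path has left behind is recorded at the midpoint of its grid cell. An extreme at which we stop on arrival is recorded exactly. Finally, the grid is refined near the initial extremes and near the absorbing points.

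Correcting a discretized maximum is an old idea in option pricing. Broadie, Glasserman and Kou [3] shift the maximum to connect discrete and continuous monitoring. Babbs [2] and Dai [4] modify binomial trees for lookback options. Zhang and Li [13] observe that the uncorrected Markov chain amounts to a rectangle rule, and obtain second-order bounds for European lookbacks by better quadrature. The difficulty in our problem is that an optimal rule may exploit the rounding, and that the value function need not be smooth. We know of no earlier second-order bound for optimal stopping with a general reward depending on the extremes.

Section 2 describes the recursion and states the results. Section 3 applies them to the manager's reward, and Section 4 concludes. The proofs are in the Appendix.

## 2 From first order to second order.

In this section we set up the problem, define the recursion, and bound its error. We then show that the rate cannot be improved.

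### 2.1 The stopping problem.

Fix $w_*<y_0\le w_0\le x_0<w^*$. The starting state is $X_0=(y_0,w_0,x_0)$, which lists the minimum so far, the current level, and the maximum so far. The state space is the compact convex set
$$D=\{(a,w,b):\ w_*\le a\le y_0,\ \ x_0\le b\le w^*,\ \ a\le w\le b\}.$$
Let $B$ be a Brownian motion with running minimum $\underline B$ and running maximum $\bar B$, and let $\zeta$ be its exit time from $(w_*,w^*)$. For continuous $F:D\to\mathbb R$, set
$$V(a,w,b)=\sup_{T\le\zeta}E^w F(a\wedge\underline B_T,\ B_T,\ b\vee\bar B_T),\tag{1}$$
where $T$ runs over stopping times.

We call $F$ *$L$-regular* if it is $L$-Lipschitz and $F+L|\cdot|^2$ is convex on $D$. The positive constants $c,C$ may change from line to line, and depend only on $w_*,y_0,x_0,w^*$.

### 2.2 The midpoint recursion.

Let $N\ge2$ and $g(\xi)=10\xi^3-15\xi^4+6\xi^5$. For $0\le j,k\le N$, put
$$y_j=y_0-(y_0-w_*)\,g(j/N),\qquad x_k=x_0+(w^*-x_0)\,g(k/N).$$
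Let $a_j$ and $\eta_j$ be the midpoint and length of $I'_j=[y_{j+1},y_j]$. Let $b_k$ and $h_k$ be those of $I_k=[x_k,x_{k+1}]$.

The number $v_{jk}$ will represent the value on first reaching $x_k$ when the minimum lies in $I_j'$. Likewise $u_{jk}$ will represent the value on first reaching $y_j$ when the maximum lies in $I_k$. Start from
$$v_{jN}=F(a_j,w^*,w^*),\qquad u_{Nk}=F(w_*,w_*,b_k).$$
For $0\le j,k<N$, in decreasing order of $j+k$, compute
$$v_{jk}=\max\Big\{F(a_j,x_k,x_k),\ \max_z\frac{(x_k-z)v_{j,k+1}+h_kF(a_j,z,b_k)}{x_{k+1}-z},\ \frac{(x_k-y_{j+1})v_{j,k+1}+h_ku_{j+1,k}}{x_{k+1}-y_{j+1}}\Big\},\tag{2}$$
$$u_{jk}=\max\Big\{F(y_j,y_j,b_k),\ \max_z\frac{(z-y_j)u_{j+1,k}+\eta_jF(a_j,z,b_k)}{z-y_{j+1}},\ \frac{(x_{k+1}-y_j)u_{j+1,k}+\eta_jv_{j,k+1}}{x_{k+1}-y_{j+1}}\Big\}.\tag{3}$$
In (2), $z$ runs over $N+1$ equally spaced points from $a_j$ to $x_k$. In (3), it runs over $N+1$ equally spaced points from $y_j$ to $b_k$. The three terms correspond to stopping now, placing a stopping barrier at $z$, and waiting for the next new extreme on the grid.

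The output $V_N$ is the value at $w_0$ of the least concave function on $[y_0,x_0]$ which dominates $u_{00}$ at $y_0$, $v_{00}$ at $x_0$, and $F(y_0,\cdot,x_0)$ at $N+1$ equally spaced points from $y_0$ to $x_0$. When $y_0=x_0$, this is just $\max\{u_{00},v_{00},F(X_0)\}$. The whole calculation takes $O(N^3)$ arithmetic operations and evaluations of $F$.

### 2.3 The error of the recursion.

The two directions of the estimate need different arguments. By reflection, each of the following lemmas has a counterpart for $u_{00}$ and $V(y_0,y_0,x_0)$.

**Lemma 1.** *If $F$ is $L$-regular, then $v_{00}\le V(y_0,x_0,x_0)+CLN^{-2}$.*

**Lemma 2.** *If $F$ is $L$-regular, then $V(y_0,x_0,x_0)\le v_{00}+CLN^{-2}$. This remains true if (1) is taken over the stopping times of any filtration in which $B$ is a Brownian motion.*

To state the main result, write $\operatorname{osc}F=\max F-\min F$ and
$$\omega_2(F,t)=\sup\{|F(P+e)-2F(P)+F(P-e)|:\ P\pm e\in D,\ |e|\le t\}.$$

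**Theorem 1.** *For the absorbed problem (1), if $F$ is $L$-regular then*
$$|V_N-V(X_0)|\le CLN^{-2}.\tag{4}$$
*For every continuous $F$ on $D$,*
$$|V_N-V(X_0)|\le C\big(\omega_2(F,1/N)+N^{-2}\operatorname{osc}F\big).\tag{5}$$

**Remarks.** (i) If $F$ has increasing modulus of continuity $\psi$, then $\omega_2(F,t)\le2\psi(t)$ and $\operatorname{osc}F\le CN\psi(1/N)$. So, up to a constant, (5) is never worse than the bound of [5] with $h=1/N$. If $\nabla F$ is Hölder of exponent $s\in(0,1]$, it gives $O(N^{-1-s})$.

(ii) The uncorrected walk does not satisfy (4). Take the interval $[-1,1]$, $X_0=0$, $F(a,w,b)=b$ and $h=1/N$. It is optimal to wait for absorption, and $V(X_0)=\log2$. The random walk value is
$$\sum_{k=1}^N\frac1{N+k}=\log2-\frac1{4N}+O(N^{-2}).$$

**Proofs of Lemmas 1 and 2 and Theorem 1.** These are given in the Appendix.

### 2.4 Optimality of the rate.

**Theorem 2.** *Let $0<\gamma\le2$. Consider a deterministic algorithm which estimates $V(X_0)$ from at most $n\ge1$ values of $F$, at points which may be chosen adaptively. There is a smooth $F$, with $0\le F\le1$ and $\omega_2(F,t)\le t^\gamma$ for all $t$, on which its error is at least $cn^{-\gamma/3}$. When $\gamma=2$, this $F$ may be taken to be $1$-regular.*

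**Remarks.** Theorem 1 attains this rate with $n$ of order $N^3$. Thus the same recursion is optimal up to a constant on each of these classes, and the deterministic cost of accuracy $\epsilon$ has exact order $\epsilon^{-3/\gamma}$.

**Proof of Theorem 2.** This is given in the Appendix.

## 3 The hedge fund manager's reward.

In [5] the fund level follows $dw_t=\theta_t\,dW_t$ on $[0,1]$, and $y_0=w_0=x_0$. Suppose that the fund is confined to $[w_*,w^*]$.

As in [5, Lemma 1], each Brownian stopping time $T\le\zeta$ is realized by the fund $w_t=B(T\wedge t/(1-t))$. Conversely, the Dubins–Schwarz theorem turns each investment strategy into a stopping time of the kind allowed in Lemma 2. For $L$-regular $F$, the manager's value is therefore also within $CLN^{-2}$ of $V_N$.

The reward in [5] is $F=U(R)$, where the total fee is
$$\begin{aligned}R(a,w,b)={}&\beta\big[(1-p)\Phi(w)+p(\Phi(b)-\Phi(a))+p\Phi(w_0)\big]\\&+\alpha\Big[\int_a^w(w-s)\varphi(s)\,ds+(w-w_0)^+\{p\Phi(w_0)+(1-p)\Phi(a)\}\Big].\end{aligned}$$
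Here $\alpha,\beta,p\in(0,1)$, and $\Phi\ge0$ is a primitive of $\varphi\ge0$.

If $\varphi$ is Lipschitz on $[w_*,w^*]$, then $R$ is the maximum of two functions with Lipschitz gradients. It is therefore Lipschitz and semiconvex. If $U$ is increasing and has a Lipschitz derivative on the range of $R$, then $U(R)$ inherits both properties, and (4) applies. This covers the example $U=\log$, $\varphi(s)=\sqrt{s\wedge 3}$ of [5], provided that $w_*>0$. The kink at $w=w_0$ causes no loss of order.

## 4 Conclusions.

For Lipschitz semiconvex rewards on a bounded interval, the midpoint recursion doubles the order of accuracy of the method of [5], and reaches the best rate open to a deterministic method.

Our constant depends on the interval and on the initial extremes, and has not been made explicit. The bound in [5] is explicit, and also holds on the whole line. Our estimates concern the value, and give no rate for the location of the stopping barriers.

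For particular rewards, the barriers can be described by differential equations. Peskir [12] does this for the range of a diffusion, and Egami and Oryu [7] treat a diffusion and its maximum through excursions. The recursion (2)–(3) has a similar structure, but its analysis needs no information about the barriers.

Several ingredients of the proofs are borrowed. The moving barrier in Lemma 1 is a piece of the Azéma–Yor embedding of a uniform law, and the martingales in Lemma 2 are of Azéma–Yor type [1]. Smoothing a discrete solution to obtain a supersolution is in the spirit of Krylov [9]. The step from (4) to (5) is a standard $K$-functional argument [8], and Theorem 2 uses the classical device of hidden bumps [11].

## 5 Appendix

### Preliminaries.

Until (4) is proved, we scale so that $L=1$. For a random point $P$ of $D$, Jensen's inequality gives
$$EF(P)\ge F(EP)-E|P-EP|^2.\tag{6}$$
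We also refer to (6) for two consequences. An affine function which dominates $F$ at the ends of a segment of length $s$ dominates $F-s^2$ along it. The slope of $F$ falls by at most $s+s'$ between adjacent collinear chords of lengths $s$ and $s'$.

*The grid.* Put $n_k=\min(k+1,N-k)$ and $m_k=\min(b_k-x_0,\,w^*-b_k)$. Since $g'(\xi)=30\xi^2(1-\xi)^2$,
$$h_k\asymp\eta_k\asymp n_k^2N^{-3},\qquad m_k\asymp n_k^3N^{-3},\qquad |h_k-h_{k-1}|+|\eta_k-\eta_{k-1}|\le Cn_kN^{-3}.\tag{7}$$
To the cell $(j,k)$ we attach the following quantities, with subscripts when needed:
$$r=x_{k+1}-y_{j+1},\quad H=\eta_j+h_k,\quad \rho=\frac{j+k+1}N,\quad\Lambda=\rho^{-1/2},\quad\varepsilon=\rho^{1/2}N^{-2}.$$
Each of them, as well as $h_k,\eta_j,m_k$, changes by a bounded factor between neighbouring cells. From (7),
$$r\ge c\rho^3,\qquad H\le C\rho^2/N,\qquad x_k-y_{j+1}\ge cr,\qquad x_{k+1}-y_j\ge cr.\tag{8}$$
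Consequently
$$\frac Hr\le\frac C{j+k+1},\qquad\frac{H^3}{r^2}\le\frac C{N^3},\qquad H^2+\Lambda\frac{H^2}r+\Lambda\frac{n_j+n_k}{N^3}\le C\varepsilon\le \frac{C}{N^{2}}.\tag{9}$$

*The recursion as a system of inequalities.* From now on we let $z$ in (2) and (3) range over the whole of $[a_j,x_k]$ and $[y_j,b_k]$. By (6) and backward induction, this increases each value by at most $CN^{-2}$.

Let $\ell_{jk}$ be the affine function equal to $v_{jk}$ at $x_k$ and to $v_{j,k+1}$ at $x_{k+1}$. Then $v_{jk}$ is the least number for which
$$v_{jk}\ge F(a_j,x_k,x_k),\tag{S1}$$
$$\ell_{jk}(z)\ge F(a_j,z,b_k)\qquad(a_j\le z\le x_k),\tag{S2}$$
$$\ell_{jk}(y_{j+1})\ge u_{j+1,k}.\tag{S3}$$
At least one of these constraints holds with equality.

Fix $j$. By backward induction, any sequence which satisfies these constraints from some index $k$ onwards, and ends at or above $v_{jN}$, dominates $v_{j\cdot}$ from that index onwards. We call this *row comparison*.

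Write $\sigma_{jk}$ for the slope of $\ell_{jk}$, and $\kappa_{jk}=\sigma_{jk}-\sigma_{j,k-1}$, with $\kappa_{j0}=0$. Thus for $k\ge1$,
$$\ell_{j,k-1}(z)=\ell_{jk}(z)+\kappa_{jk}(x_k-z).\tag{10}$$
Primes denote mirror images. So $\ell'_{jk}$ passes through $(y_j,u_{jk})$ and $(y_{j+1},u_{j+1,k})$, while $\sigma'_{jk}=(u_{j+1,k}-u_{jk})/\eta_j$ and $\kappa'_{jk}=\sigma'_{jk}-\sigma'_{j-1,k}$, with $\kappa'_{0k}=0$. Every statement below also holds in mirror image.

The next lemma lets us average inequalities which hold at different points.

**Lemma 3.** *Let $\ell$ be a random affine function with slope $\sigma\le M$, where $M\ge0$, and let $A,G$ be random variables with $\ell(A)\ge G$. Suppose that $|A-EA|\le\eta$, that $x-A\ge d>0$ for a fixed $x$, and that $Z=\ell(x)-G$ takes values in an interval of length $M\eta$. If $\sigma$ and $G$ are integrable, then*
$$E[\ell(EA)]\ge EG-2M\eta^2/d.$$

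**Proof.** Put $\Delta=A-EA$ and $s=x-EA$. Then $EG-E[\ell(EA)]=sE\sigma-EZ$, which is at most $0$ if $EZ\ge Ms$. Otherwise, since $\sigma\le Z/(x-A)$, it is at most
$$E\frac{Z\Delta}{x-A}=E\frac{(Z-EZ)\Delta}{x-A}+EZ\cdot E\frac{\Delta^2}{s(x-A)}\le\frac{2M\eta^2}d.\qquad\square$$

We also need regularity of the discrete solution.

**Lemma 4.** *Whenever the terms are defined,*
$$|\sigma_{jk}|\le C\Lambda_{jk},\qquad|v_{j+1,k}-v_{jk}|\le C\Lambda_{jk}\eta_j,\qquad\kappa_{jk}\ge-C\Lambda_{jk}/n_k.$$

**Proof.** *Step 1: two comparisons.* Averaging (S1) at $k$ and $k+1$ and using (6) gives $\ell_{jk}(b_k)\ge F(a_j,b_k,b_k)-Ch_k^2$. With (S2) and (6), this yields
$$\ell_{jk}(z)\ge F(a_j,z,b_k)-Ch_k^2\qquad(a_j\le z\le b_k).\tag{11}$$
We claim that
$$u_{jk}>F(y_j,y_j,b_k)\quad\Longrightarrow\quad\ell_{jk}\ge\ell'_{jk}-C\eta_jh_k\ \text{ on }I'_j.\tag{12}$$
Indeed, in this case either $\ell'_{jk}(x_{k+1})=v_{j,k+1}$, or $\ell'_{jk}(z)=F(a_j,z,b_k)$ for some $z\in[y_j,b_k]$. The affine function $\ell_{jk}-\ell'_{jk}$ is nonnegative at $y_{j+1}$ by (S3). It is also nonnegative at the point of equality, unless that point lies in $(x_k,b_k]$, where it is at least $-Ch_k^2$. Since $x_k-y_{j+1}\ge ch_k$, (12) follows.

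*Step 2: a one-sided bound in $j$.* We have $\ell_{j+1,k}(y_{j+1})\ge u_{j+1,k}-C\eta_j$. This comes from (12) if $u_{j+1,k}>F(y_{j+1},y_{j+1},b_k)$, and from (S2) otherwise. As $F$ is Lipschitz, the sequence $v_{j+1,\cdot}+C\eta_j$ therefore satisfies all the constraints of row $j$. Row comparison gives
$$v_{j+1,k}\ge v_{jk}-C\eta_j.\tag{13}$$

*Step 3: the slopes.* Put $\mu_{jk}=(v_{j,k+1}-u_{j+1,k})/r_{jk}$, so that (S3) reads $\sigma_{jk}\le\mu_{jk}$. For $k\le N-2$, this and the mirror image of (13) give
$$r_{jk}\mu_{jk}\ge v_{j,k+2}-h_{k+1}\mu_{j,k+1}-u_{j+1,k+1}-Ch_k=r_{jk}\mu_{j,k+1}-Ch_k.$$
All the values $u,v$ lie in the range of $F$, so $|\mu_{j,N-1}|\le C$. By (9),
$$\mu_{jk}\ge-C-C\sum_{i=k}^{N-2}\frac1{j+i+1}\ge-C\Lambda_{jk}.$$
The mirror image of $\mu_{jk}$ is $-\mu_{jk}$. Hence $|\mu_{jk}|\le C\Lambda_{jk}$, which bounds $\sigma_{jk}$ above.

If (S3) is an equality, then $\sigma_{jk}=\mu_{jk}$. If (S1) or (S2) is an equality, then $\sigma_{jk}\ge-2$, because $v_{j,k+1}\ge F(a_j,x_{k+1},x_{k+1})$ and $F$ is $1$-Lipschitz. This proves the first assertion.

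*Step 4: the other side in $j$.* For $i\ge k$, the slope bounds give
$$\ell_{ji}(y_{j+2})\ge u_{j+1,i}-C\Lambda_{jk}\eta_j\ge u_{j+2,i}-C\Lambda_{jk}\eta_j.$$
They also give $\ell_{ji}(z)\ge F(a_{j+1},z,b_i)-C\Lambda_{jk}\eta_j$ on $[a_{j+1},x_i]$. So $(v_{ji}+C\Lambda_{jk}\eta_j)_{i\ge k}$ satisfies the constraints of row $j+1$. Row comparison and (13) prove the second assertion.

*Step 5: semiconvexity.* Fix $j$ and omit it from the notation. Put $s_k=b_k-b_{k-1}$ and $Q_k=-\kappa_k/s_k$. We show by backward induction that $Q_k\le M\Lambda_k/m_k$ for a large constant $M$. By (7), this gives the third assertion.

There is a constant $C_1$ with $m_k/m_{k+1}\le1+C_1s_k/m_k$. Let $\theta=\min\{1/4,\,1/(2C_1)\}$. Choose a constant $n_*\ge2$ such that $n_k>n_*$ implies $h_{k-1},h_k,h_{k+1}\le\theta m_k$. If $n_k\le n_*$, the claim follows from the slope bound. Otherwise we distinguish cases according to the constraint which holds with equality at $k$.

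(a) If it is (S1), then (S1) at $k\pm1$ and (6) give $Q_k\le C$.

(b) If it is (S3), use (S3) at $k-1$, (10), and the mirror image of the second assertion. They give $\kappa_k(x_k-y_{j+1})\ge-C\Lambda_kh_k$. Since $x_k-y_{j+1}\ge m_k/2$, we get $Q_k\le C\Lambda_k/m_k$.

(c) If it is (S2) at a point $z$ with $d=x_k-z\ge\theta m_k$, then $z\le x_{k-1}$. Now (S2) at $k-1$ and (10) give $\kappa_kd\ge-s_k$, so $Q_k\le1/(\theta m_k)$.

(d) Suppose it is (S2) with $d=x_k-z<\theta m_k$. Write $s=s_k$ and $s'=s_{k+1}$. Then $x_0\le z-s\le b_{k-1}$ and $z+s'\le b_{k+1}$. So (10) and (11) give
$$\begin{aligned}\ell_k(z-s)+\kappa_k(d+s)&\ge F(a_j,z-s,b_k-s)-Ch_k^2,\\ \ell_k(z+s')-\kappa_{k+1}(d+h_k-s')&\ge F(a_j,z+s',b_k+s')-Ch_k^2.\end{aligned}$$
Subtract $\ell_k(z)=F(a_j,z,b_k)$ from both, divide by $s$ and $s'$ respectively, and add. By (6),
$$Q_k(d+s)\le Q_{k+1}(d+h_k-s')+Ch_k\le Q_{k+1}d+C_2s\Lambda_k/m_k.$$
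The last step uses $|h_k-s'|\le Ch_k^2/m_k$ and $|Q_{k+1}|\le C\Lambda_k/h_k$, so $C_2$ does not depend on $M$. By the induction hypothesis and the choice of $\theta$,
$$Q_k(d+s)\le\frac{\Lambda_k}{m_k}\Big(Md+\frac{Ms}2+C_2s\Big).$$
This closes the induction when $M\ge2C_2$. $\square$

### Proof of Lemma 1.

For fixed $w$, the function $V(a,w,b)$ is $1$-Lipschitz in $a$ and in $b$, as one sees by using the same stopping time. It dominates the expected value of $V$ at any stopping time not exceeding $\zeta$.

Let $\bar v_{jk}$ be the average of $V(a,x_k,x_k)$ over $a\in I'_j$. Define $\bar u_{jk}$ by reflection, and let $\bar\ell_{jk}$ be the chord of $\bar v_{j\cdot}$ over $I_k$. We shall prove
$$\bar v_{jk}\ge F(a_j,x_k,x_k)-CN^{-2},\tag{14}$$
$$\bar\ell_{jk}(z)\ge F(a_j,z,b_k)-CN^{-2}\qquad(a_j\le z\le x_k),\tag{15}$$
$$\bar\ell_{jk}(y_{j+1})\ge\bar u_{j+1,k}-CH^2/r.\tag{16}$$

These suffice. The error in (16) enters (2) with weight $h_k/r$, and so contributes at most $CN^{-3}$ by (9). Backward induction on $j+k$ gives
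$$\max(v_{jk}-\bar v_{jk},\ u_{jk}-\bar u_{jk})\le CN^{-2}+C(2N-j-k)N^{-3}.$$
Since $|\bar v_{00}-V(y_0,x_0,x_0)|\le\eta_0$, the lemma follows.

Inequality (14), including the case $k=N$, follows from $V\ge F$ and (6). For the other two, start from $(a,x_k,x_k)$ with $a$ uniform on $I'_j$.

Suppose that $B$ is run until it hits $z<x_k$ or $x_{k+1}$. It hits $z$ first with probability $h_k/(x_{k+1}-z)$. Given that event, its maximum has density proportional to $(b-z)^{-2}$ on $I_k$. Replacing this law by the uniform law changes the mean of a $1$-Lipschitz function by at most
$$Ch_k^2/(x_k-z).\tag{17}$$

*Proof of (16).* Take $z=y_{j+1}$. Given that $z$ is hit first, the mean of $V$ is at least $\bar u_{j+1,k}-Ch_k^2/r$, by (17) and (8).

If $x_{k+1}$ is hit first, the minimum has changed by at most $\eta_j$, and only if $B$ has visited $y_j$. The probability of visiting $y_j$ and then exiting at $x_{k+1}$ is
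$$\frac{h_k}{x_{k+1}-y_j}\cdot\frac{\eta_j}r.$$
Therefore
$$\bar v_{jk}\ge\Big(1-\frac{h_k}r\Big)\bar v_{j,k+1}+\frac{h_k}r\Big(\bar u_{j+1,k}-\frac{CH^2}r\Big),$$
which is (16).

*Proof of (15).* Suppose first that $x_k-y_j<h_k$. Then $j,k\le C$ and $r\asymp h_k\asymp N^{-3}$. Run $B$ until it hits $z$ or $x_{k+1}$, and stop if it hits $z$. All coordinates stay within $r$ of their nominal values, so (15) holds with error $CN^{-3}$. From now on assume $x_k-y_j\ge h_k$, which by (8) implies $x_k-y_j\ge cr$.

For $z\in[y_j+h_k,x_k]$, use the moving barrier $\Gamma(b)=z+2(b-b_k)$. Run $B$ until it reaches $x_{k+1}$ or $B=\Gamma(\bar B)$, and stop in the second case. The minimum stays equal to $a$, since $\Gamma\ge z-h_k\ge y_j$ on $I_k$. Also $\Gamma(b)<b$ on $[x_k,x_{k+1})$. The classical formula for the maximum before a trailing stop [1, 10] gives
$$P(\bar B\ge b)=\exp\Big(-\int_{x_k}^b\frac{ds}{s-\Gamma(s)}\Big)=1-\frac{b-x_k}{x_{k+1}-z}\qquad(b\in I_k).$$
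So we stop with probability $h_k/(x_{k+1}-z)$, exactly as for the fixed barrier $z$. Given that we stop, the maximum is now exactly uniform on $I_k$, and the stopped state has mean $(a_j,z,b_k)$. Thus (6) gives (15).

For $z=a_j$, let $\ell^a$ be the chord of $b\mapsto V(a,b,b)$ over $I_k$. Using the fixed barrier $a$, we obtain from (17)
$$\ell^a(a)\ge G(a):=\frac1{h_k}\int_{I_k}F(a,a,b)\,db-\frac{Ch_k^2}r.$$
To bound the slope of $\ell^a$, run $B$ until it hits $w_*$ or $x_{k+1}$. It hits $w_*$ with probability at most $Ch_k$. The expected fall of the minimum is
$$\int_{w_*}^a\frac{h_k\,ds}{x_{k+1}-s}\le h_k\log(C/r)\le C\Lambda h_k.$$
Hence the slope of $\ell^a$ is at most $C\Lambda$.

The function $a\mapsto\ell^a(x_{k+1})-G(a)$ is $3$-Lipschitz. Lemma 3, with $A=a$ and $x=x_{k+1}$, gives $\bar\ell_{jk}(a_j)\ge EG-C\Lambda\eta_j^2/r$. By (6) and (9), this proves (15) at $a_j$.

The remaining interval $(a_j,y_j+h_k)$ has length at most $H$, and is covered by (6). $\square$

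### Proof of Lemma 2.

*Step 1: smoothing.* Let $a\in[a_j,a_{j-1}]$ and $b\in[b_{k-1},b_k]$, where $1\le j,k<N$. Put
$$\delta=\tfrac12\min(h_{k-1},h_k),\qquad t=t(b)=\min\Big\{1,\frac{(b-x_k+\delta)^+}{2\delta}\Big\}.$$
Let the random index $K$ equal $k$ with probability $t$, and $k-1$ otherwise. Define $J\in\{j-1,j\}$ from $a$ by reflection, independently of $K$. Write $\langle\cdot\rangle$ for the average over $J$ and $K$. Then
$$|\langle b_K\rangle-b|\le|h_k-h_{k-1}|,\qquad|\langle a_J\rangle-a|\le|\eta_j-\eta_{j-1}|,\tag{18}$$
and both bounds are at most $C\varepsilon/\Lambda$ by (7) and (9).

Define
$$\Pi(a,w,b)=\langle\ell_{JK}(w)\rangle+\delta t(1-t)\langle\kappa_{Jk}\rangle,$$
and let $\Pi'$ be its mirror image. The definitions agree where the ranges of $(a,b)$ meet. The function $\Pi$ is affine in $w$, and is continuous and piecewise smooth in $b$. Wherever $dt/db\ne0$ we have $b-x_k=\delta(2t-1)$, so (10) gives
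$$\partial_b\Pi=\frac{dt}{db}\,\langle\kappa_{Jk}\rangle\,(w-b).\tag{19}$$
By Lemma 4, (7) and (9), $\delta\kappa_{Jk}\ge-C\varepsilon$. Hence
$$\Pi(a,w,b)\ge\langle\ell_{JK}(w)\rangle-C\varepsilon.\tag{20}$$

Suppose that numbers $G_{JK}$ satisfy $\ell_{JK}(a_J)\ge G_{JK}$ and $|G_{jK}-G_{j-1,K}|\le C\Lambda\eta_j$. For each fixed $K$, Lemma 4 allows us to apply Lemma 3 with $A=a_J$, $x=x_{K+1}$, $M=C\Lambda$ and $d=cr$. Using (18) and the slope bound to move from $\langle a_J\rangle$ to $a$, and then (20), we obtain
$$\Pi(a,a,b)\ge\langle G_{JK}\rangle-C\varepsilon.\tag{21}$$

*Step 2: domination of the reward.* We claim that
$$\Pi(a,w,b)\ge F(a,w,b)-CN^{-2}\qquad(a\le w\le b).\tag{22}$$
For $w\in[a_{j-1},b_{k-1}]$, this follows from (20), (11), (6) and (18). For $w=a$, use (21) with $G_{JK}=F(a_J,a_J,b_K)$, followed by (6) and (18).

For $w=b$, a direct calculation from (10) gives
$$\Pi(a,b,b)=\begin{cases}\langle\ell_{J,k-1}(b)+\delta t^2\kappa_{Jk}\rangle,&b\le x_k,\\ \langle\ell_{Jk}(b)+\delta(1-t)^2\kappa_{Jk}\rangle,&b\ge x_k.\end{cases}$$
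By (S1) and (6), this is at least $\langle F(a_J,b,b)\rangle-CN^{-2}$, and (6) and (18) give (22). The two remaining intervals of values of $w$ have length at most $C/N$, and are covered by (6).

*Step 3: changing from $\Pi$ to $\Pi'$.* We first show that in every cell
$$\ell_{jk}(a_j)\ge\ell'_{jk}(a_j)-\eta_j|\kappa'_{jk}|-C\varepsilon.\tag{23}$$
Write $f(s)=F(s,s,b_k)$. If $u_{jk}>f(y_j)$, then (23) follows from (12).

Suppose that $u_{jk}=f(y_j)$ and $j\ge1$. Since $u_{j-1,k}\ge f(y_{j-1})$, (S2) and (6) give
$$\ell_{jk}(a_j)\ge f(a_j)\ge u_{jk}+\tfrac12\eta_j\sigma'_{j-1,k}-C\eta_j^2=\ell'_{jk}(a_j)-\tfrac12\eta_j\kappa'_{jk}-C\eta_j^2.$$
If instead $j=0$, the slope bound gives $f(a_0)\ge\ell'_{0k}(a_0)-C\Lambda\eta_0$, and $\Lambda\eta_0\le C\varepsilon$. This proves (23).

Return to $(a,b)$ as in Step 1. Let $e$ be $\eta_j$ times the largest of the four numbers $|\kappa'_{JK}|$. By (23) and the bound on $\sigma'$, we may use (21) with $G_{JK}=\ell'_{JK}(a_J)-C(e+\varepsilon)$.

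Moreover, $\ell'_{JK}(a)-\ell'_{JK}(a_J)=\sigma'_{JK}(a_J-a)$. Replacing $\sigma'_{JK}$ by $\sigma'_{jK}$ changes this by at most $Ce$. By independence and (18), the resulting average is at most $C\varepsilon$. The correction term in $\Pi'$ is at most $e$. Therefore
$$\Pi'(a,a,b)-\Pi(a,a,b)\le C(e+\varepsilon).\tag{24}$$

*Step 4: an approximate supermartingale.* Start $B$ at $x_0$, and put $A_t=a_0\wedge\underline B_t$ and $S_t=b_0\vee\bar B_t$. Using these in place of the true extremes changes the reward by at most $CN^{-3}$.

Let $\zeta'$ be the exit time from $(a_{N-1},b_{N-1})$. At that time $B$ is within $CN^{-3}$ of an absorbing point. So the probability that it moves a further distance $s$ before $\zeta$ is at most $CN^{-3}/s$. Replacing $T$ by $T\wedge\zeta'$ thus changes the expected reward by at most $CN^{-3}\log N$, and we may assume $T\le\zeta'$.

Divide $[0,\zeta']$ into alternating phases, beginning with an *up phase*. An up phase ends when $B=A$, and a *down phase* ends when $B=S$. There are finitely many phases, since $S-A\ge b_0-a_0>0$. Put $Y=\Pi(A,B,S)$ in up phases and $Y=\Pi'(A,B,S)$ in down phases. Then $Y_0=v_{00}$.

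During an up phase $A$ is constant, and $S$ increases only when $B=S$. By (19) and Itô's formula, $dY=\partial_w\Pi\,dB$ there. Down phases are symmetric. The integrand is bounded and $E\zeta'<\infty$, so optional stopping and (22) give
$$EF(A_T,B_T,S_T)\le v_{00}+CN^{-2}+E\sum_{t\le\zeta'}(\Delta Y_t)^+.\tag{25}$$
This holds in any filtration in which $B$ is a Brownian motion. The jumps occur at the ends of phases, and are bounded by (24) and its mirror image.

*Step 5: counting the jumps.* The first up phase ends at $a_0$. There $e\le C\Lambda N^{-3}\le CN^{-2}$, by Lemma 4. The same bound applies to the first down phase if it ends at $b_0$. Set these exceptional phases aside.

At the end of any other up phase, $B$ has visited its current minimum, then its current maximum, and then that minimum again. Put $\hat y=y_j\wedge a_0$ and $\hat x=x_k\vee b_0$, so that $\hat x-\hat y\ge cr$. If $n$ such phases end with $(A,S)\in I'_j\times I_k$, then $B$ has made $n$ round trips from $\hat y$ to $\hat x$ and back, all within $[y_{j+1},x_{k+1}]$. Each trip succeeds with probability
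$$\frac{\hat y-y_{j+1}}{\hat x-y_{j+1}}\cdot\frac{x_{k+1}-\hat x}{x_{k+1}-\hat y}\le\min\Big\{1-c,\ \frac{C\eta_jh_k}{r^2}\Big\}.$$
The expected number of these phases is therefore at most $C\eta_jh_k/r^2$. The same holds for the remaining down phases. Since neighbouring cells have comparable weights, the last term of (25) is at most
$$CN^{-2}+C\sum_{j,k}\frac{\eta_jh_k}{r_{jk}^2}\big(\varepsilon_{jk}+h_k|\kappa_{jk}|+\eta_j|\kappa'_{jk}|\big).\tag{26}$$

By (9), the terms containing $\varepsilon_{jk}$ sum to at most
$$CN^{-5/2}\sum_{j,k}(j+k+1)^{-3/2}\le CN^{-2}.$$

For the next terms, put $q_{jk}=n_k/(j+k+1)\le1$. By (7) and (8), $\eta_jh_k^2/r_{jk}^2\le CN^{-3}q_{jk}$. For fixed $j$, the sequence $q_{jk}$ is unimodal in $k$. Summation by parts and the slope bound therefore give
$$\Big|\sum_kq_{jk}\kappa_{jk}\Big|\le C\Lambda_{j0}.$$
The last assertion of Lemma 4 controls the negative parts:
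$$\sum_kq_{jk}\kappa_{jk}^-\le C\sum_k\frac{\Lambda_{jk}}{j+k+1}\le C\Lambda_{j0}.$$
Hence $\sum_kq_{jk}|\kappa_{jk}|\le C\Lambda_{j0}$. Since $\sum_j\Lambda_{j0}\le2N$, the terms of (26) containing $\kappa$ sum to at most $CN^{-2}$. Those containing $\kappa'$ are their mirror image. Substituting in (25) proves the lemma. $\square$

### Proof of Theorem 1.

The extremes do not change until $B$ reaches $y_0$ or $x_0$. By dynamic programming, $V(y_0,\cdot,x_0)$ is the value of stopping a Brownian motion absorbed at these two points. The reward is $F(y_0,\cdot,x_0)$ inside, and $V(y_0,y_0,x_0)$ and $V(y_0,x_0,x_0)$ at the ends. The value of such a problem is the least concave majorant of its reward [6]. Lemmas 1 and 2, their mirror images, and (6) now give (4).

Next let $F$ be merely continuous. Both $V(X_0)$ and $V_N$ are monotone in $F$ and commute with adding constants. They are therefore $1$-Lipschitz in $F$ for the supremum norm.

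Fix a ball in $D$ with centre $P_0$. Let $Z$ have a smooth, even, compactly supported density $\chi$ such that $P_0+Z$ lies in that ball. Define
$$F_t(P)=EF\big(P+t(P_0+Z-P)\big),\qquad G=2F_t-F_{2t},\qquad t=\frac1{2N(1+\operatorname{diam}D)}.$$
Write $\omega=\omega_2(F,1/N)$. Since $F-G$ is an average of second differences, $|F-G|\le\omega$.

Each second derivative of $\chi$ is even and has integral zero. With $Q=(1-t)P+tP_0$, it follows that
$$\nabla^2F_t(P)=\frac{(1-t)^2}{2t^2}\int\big[F(Q+tz)-2F(Q)+F(Q-tz)\big]\nabla^2\chi(z)\,dz.$$
The same formula holds with $2t$ in place of $t$, so $|\nabla^2G|\le CN^2\omega$. Taylor expansion from $P$ to the points of the ball then gives $|\nabla G|\le C(\operatorname{osc}F+N^2\omega)$.

Thus $G$ is $L$-regular with $L=C(\operatorname{osc}F+N^2\omega)$. Applying (4) to $G$ proves (5). $\square$

### Proof of Theorem 2.

Fix $w_*<\alpha_1<\alpha_2<y_0$ and $x_0<\beta_1<\beta_2<w^*$, and let $M=\lceil(2n)^{1/3}\rceil$. Divide each side of
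$$[\alpha_1,\alpha_2]\times[\alpha_2,\beta_1]\times[\beta_1,\beta_2]\subset D$$
into $M$ equal parts. The resulting boxes form $M^2$ columns in the $w$ direction.

Run the algorithm on the reward $0$, and call a box *free* if its interior contains no queried point. At least half of the columns contain a free box.

In the interior of each free box, place a rescaled copy of one fixed smooth bump. Let it be nonnegative, with maximum $c_0M^{-\gamma}$ attained throughout the concentric box of half the side lengths, which we call the *core*. The sum $F$ of these bumps satisfies
$$\omega_2(F,t)\le Cc_0\min\{M^{-\gamma},\,M^{2-\gamma}t^2\}\le t^\gamma$$
if $c_0$ is small. When $\gamma=2$, it is also $1$-regular for small $c_0$. The algorithm gives the same answer for $F$ as for $0$.

Let $T_1$ be the time at which the unabsorbed $B$ first hits $\beta_1$, and let $T_2$ be its next visit to $\alpha_2$. Put $A=\underline B_{T_1}$ and $S=\max_{[T_1,T_2]}B$. These variables are independent, with
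$$P(A\le a)=\frac{\beta_1-w_0}{\beta_1-a},\qquad P(S\ge b)=\frac{\beta_1-\alpha_2}{b-\alpha_2}.$$
Their joint density is bounded below on $[\alpha_1,\alpha_2]\times[\beta_1,\beta_2]$. So with probability at least $c$, the pair $(A,S)$ lies in the projection of the core of a free box.

On that event $T_2<\zeta$. As $B$ descends from $S$ to $\alpha_2$, the state passes through $(A,w,S)$ for every $w\in[\alpha_2,\beta_1]$, and so enters that core. Stopping on first entry to a core, or at $\zeta$, therefore earns at least $cM^{-\gamma}$ in expectation.

The value for the reward $0$ is zero. On one of the two rewards, the algorithm thus errs by at least $cn^{-\gamma/3}$. $\square$
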